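# The Price of Localized Policies in Markov Congestion Games

Claude

*Autonomous unpublished manuscript*

## Abstract

A localized policy lets an agent see its own current state and nothing else, not even the time. We determine the cost of this restriction in Markov congestion games with waiting, measured against a central controller that sees everything. On every deterministic network, some localized policy costs at most $\sqrt\pi$ times the centralized optimum, plus the free-flow cost of the optimal routes. When free-flow costs are negligible, every Nash equilibrium in localized policies is within a factor $\sqrt{9\pi/8}$ of that optimum. Both constants are sharp. With stochastic transitions no constant suffices: the worst ratio over acyclic networks with $n$ agents is $\Theta(\sqrt{\log\log n})$. No assumption of weak interaction or mixing is needed.

## 1 Introduction

Scalable multi-agent reinforcement learning (MARL) limits what each agent may observe. Zhou, Chen, Lin, and Wierman (2023) study networked Markov potential games in which each agent uses a stationary map from its own state to a distribution over its own actions. They measure an algorithm by its averaged Nash regret within this class. Their running example is a Markov congestion game: agents travel through a network, pay for elapsed time and for sharing edges, and may wait to avoid traffic.

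Nash regret says nothing about the quality of the policy class, and the example gives reason for concern. Congestion is avoided by timing. A controller can give each agent its own slot on each edge, but a localized agent cannot tell the first step from the thousandth. Its only means of delay is to toss coins. If transitions are random, its position does not even reveal whether it has already waited. This raises a question: *How much do agents lose, relative to a central controller, by having no communication, no memory, and no clock?*

### 1.1 Main Contributions

The table gives the worst-case ratio of social cost to the centralized optimum. Here $\gamma$ is the discount factor, $\Lambda=\min\{n,1/(1-\gamma)\}$ on acyclic networks, and $\Lambda=1/(1-\gamma)$ otherwise.

| Network | Best localized policy | Worst Nash equilibrium |
|---|---|---|
| Deterministic | at most $1+\sqrt\pi$ | at most $3.7$ |
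| Deterministic, negligible free-flow cost | exactly $\sqrt\pi\approx1.772$ | exactly $\sqrt{9\pi/8}\approx1.880$ |
| Stochastic | $\Theta(\sqrt{\log\log\Lambda})$ | $\Theta(\sqrt{\log\log\Lambda})$ |

The equilibrium bounds are robust to approximation. They turn any bound on averaged Nash regret in these games into a guarantee against the centralized optimum.

Our main tool for stochastic networks is a way to pace an arbitrary Markov route using only state-dependent waiting. Each agent is spread over a prescribed time scale at every node, while its expected total delay is only of the order of the expected largest scale on its route.

### 1.2 Related Work

**Localized Policies in Networked MARL.** Y. Zhang et al. (2023) show that $\kappa$-hop policies approach the optimum as $\kappa$ grows, under weak interaction and entropy regularization. Here the observation radius is zero and interactions may be arbitrarily strong. Recent work on decoupled dynamics and Markov congestion games (Jordan and Kamgarpour, 2026; Etesami, 2026) gives guarantees for learning equilibria. In general partially observed problems, stationary policies can be arbitrarily worse than time-dependent ones (Singh et al., 1994).

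**Efficiency in Dynamic Games.** The closest work is R. Zhang et al. (2023), who bound the price of anarchy of Markov games with decoupled dynamics. Their policies may depend on time, and their benchmark is the best local policy. Bertrand et al. (2020) study the complexity of dynamic network congestion games with history-dependent strategies. Gaitonde and Tardos (2021) compare equilibria in fixed randomized strategies with central scheduling, with queue stability as the objective. To our knowledge, stationary local policies have not previously been compared with the centralized optimum in Markov congestion games.

**Techniques.** Random initial delays are classical in packet routing (Leighton et al., 1994). Summing unilateral deviations is the smoothness method (Roughgarden, 2015). The exponential averaging in Lemma 4 comes from randomized ski rental (Karlin et al., 1994). Lemma 5 is a time-reversed, discrete relative of the exponential law for compensators of last-exit times (Azéma, 1972).

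## 2 Problem Description

**Network Structure.** A network has finitely many nodes and directed edges. Each edge $e$ has a tail, a coefficient $b_e\ge0$, and a distribution $\mathcal P(\cdot\mid e)$ over nodes. An agent that takes $e$ lands at an independent sample from $\mathcal P(\cdot\mid e)$. The network is *deterministic* if these distributions are point masses. It is *acyclic* if no sequence of moves can return to a node.

**Cost Function.** Agent $i\in\{1,\dots,n\}$ has a start $h_i$, a destination $d_i$, and a value of time $w_i>0$. At each step $t=1,2,\dots$ until it arrives, it either waits and pays $w_i$, or takes an edge $e$ out of its node and pays $w_i+b_eN(e,t)$. Here $N(e,t)$ is the number of agents taking $e$ at step $t$. Let $T_i\le\infty$ be the step at which agent $i$ arrives.

Step $t$ has weight $\gamma^{t-1}$, where $\gamma\in(0,1)$, and we set $H=1/(1-\gamma)$. Let $C_i$ be the expected discounted cost of agent $i$, and let $C=\sum_iC_i$. The example of Zhou et al. (2023, Section 3.1) is the deterministic case with $b_e=1$ and equal $w_i$.

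**Policy.** A *centralized* policy chooses all actions as a randomized function of the whole history. Under a *localized* policy $\xi=(\xi_1,\dots,\xi_n)$, agent $i$ draws each action independently from $\xi_i(\cdot\mid v)$, where $v$ is its current node. Let $\mathrm{OPT}$ and $\mathrm{LOC}$ be the minima of $C$ over the two classes.

**Nash Regret.** Following Zhou et al. (2023), define
$$\text{NE-Gap}_i(\xi)=C_i(\xi)-\min_{\xi_i'}C_i(\xi_i',\xi_{-i}),$$
where $\xi_i'$ ranges over localized policies. Let $\Delta(\xi)=\sum_i\text{NE-Gap}_i(\xi)$, so that $\xi$ is a Nash equilibrium when $\Delta(\xi)=0$. For a sequence $\xi(0),\dots,\xi(M-1)$, let
$$\text{Avg-Nash-Regret}(M)=\max_i\frac1M\sum_{m=0}^{M-1}\text{NE-Gap}_i(\xi(m)).$$

**Cost Decomposition.** For any policy, let $g_e(t)=\mathbb E[N(e,t)]$. Write $\langle f,g\rangle=\sum_{e,t}\gamma^{t-1}b_ef_e(t)g_e(t)$, and define
$$W=\sum_iw_i\,\mathbb E\sum_{t\le T_i}\gamma^{t-1},\qquad B=\langle g,1\rangle,\qquad Q=\langle g,g\rangle.$$
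The *free-flow cost* $F$ is the expected discounted sum of $w_i+b_e$ over all moves. It omits waiting and interference between agents. Since $N^2\ge N$ and $\mathbb E[N^2]\ge g^2$,
$$B\le F\le W+B\le C,\qquad W+Q\le C.\tag{1}$$
If the trajectories are independent, as they are under a localized policy, then $\mathbb E[N^2]\le g^2+g$ and
$$C\le W+B+Q.\tag{2}$$

**Remark.** An agent with a clock can reproduce its marginals under an optimal controller by a time-dependent local policy (Derman and Strauch, 1966). By (1) and (2), the resulting cost exceeds $\mathrm{OPT}$ by at most that controller's free-flow cost. The gaps between $\mathrm{LOC}$ and $\mathrm{OPT}$ found below are therefore caused by stationarity.

## 3 Policy Design

### 3.1 Deterministic Networks: Delayed Departure

A *schedule* is a deterministic timetable in which each agent either never moves or follows a simple path to its destination, possibly waiting on the way. Some optimal centralized policy is a schedule. To see this, take a deterministic optimal policy, and replace cycles and trajectories that never arrive by waiting. We fix an optimal schedule and denote its quantities by $W^*,Q^*,F^*$.

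**Construction 1.** Fix a schedule with arrival times $T_i$ and a number $c\ge1$. Let $y_t=\sum_{k=1}^t\gamma^{-k}$. In the localized policy $\xi^c$, agent $i$ leaves its start with probability $1/(1+cy_{T_i})$ at each step. It then follows its scheduled path without waiting. If $T_i=\infty$, it never leaves.

### 3.2 Stochastic Networks: Paced Plans

Waiting at the start is wasteful when congestion is met only with small probability. We therefore separate the choice of route from its timing.

Fix an integer $K$. A *plan* for an agent is a randomized, history-dependent rule that, until arrival, either *quits* or chooses an outgoing edge together with a *level* $j\in\{0,\dots,K\}$. Level $j$ requests that the move be spread over about $2^j$ steps. Plans involve no waiting or discounting, and their expected number of moves must be finite. For a plan $\sigma$, define:

- $u(\sigma)$, the expected number of moves plus $H$ times the probability of quitting;
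- $m(\sigma)$, the expected maximum of $2^j$ over the levels $j\ge1$ used, where an empty maximum is $0$;
- $x_{e,j}(\sigma)$, the expected number of level-$j$ moves along $e$.

A plan is *stationary* if it is a deterministic function of the current node and has a finite expected number of moves from every node.

**Construction 2.** Fix a stationary plan. Let $\nu(v)$ be its expected number of visits to $v$. Let $A_j$ be the set of nodes with $\nu(v)>0$ at which it makes a level-$j$ move. For $v\in A_j$, set
$$\eta(v)=\Pr[\text{the first visit to }A_j\text{ occurs at }v],\qquad r(v)=\eta(v)/\nu(v).$$
Given $\beta\in[1,2]$, the *paced policy* takes the planned edge at $v\in A_j$ with probability $1/(1+\beta2^jr(v))$, and waits otherwise. At all other nodes it waits forever.

The paced policy is localized. The agent cannot remember whether it has already waited for level $j$, so it waits in proportion to the fraction $r(v)$ of visits at which it has not.

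## 4 Policy Analysis

### 4.1 Results

We begin with deterministic networks.

**Theorem 1.** *On every deterministic network,*
$$\mathrm{LOC}\le\sqrt\pi\,\mathrm{OPT}+F^*\le(1+\sqrt\pi)\,\mathrm{OPT}.$$

**Theorem 2.** *On every deterministic network, every localized policy $\xi$ satisfies*
$$C(\xi)\le3.7\,\mathrm{OPT}+\tfrac43\Delta(\xi).$$
*If $F^*$, $F(\xi)$, and $\Delta(\xi)$ are each at most $\epsilon\,\mathrm{OPT}$, where $\epsilon\le1$, then*
$$C(\xi)\le\big(\sqrt{9\pi/8}+6\sqrt\epsilon\big)\,\mathrm{OPT}.$$

On a fixed acyclic network with bounded values of time, every policy has $F=O(n)$. The free-flow terms are then negligible whenever the optimal cost per agent is large. Neither leading constant can be improved.

**Theorem 3.** *There is a sequence of games on a single edge in which $F=o(\mathrm{OPT})$ uniformly over all policies, $\mathrm{LOC}/\mathrm{OPT}\to\sqrt\pi$, and some Nash equilibrium $\xi$ has $C(\xi)/\mathrm{OPT}\to\sqrt{9\pi/8}$.*

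These games use unequal values of time. We do not determine the best constants when all $w_i$ are equal.

We next allow stochastic transitions. Recall that $\Lambda=\min\{n,H\}$ on acyclic networks and $\Lambda=H$ otherwise.

**Theorem 4.** *There is an absolute constant $c_1$ such that every game satisfies*
$$\mathrm{LOC}\le c_1\sqrt{\ln\ln(\Lambda+2)}\;\mathrm{OPT}.$$

**Theorem 5.** *There is an absolute constant $c_2>0$ such that, for every $n$ and $\gamma$, some acyclic game with $n$ identical agents satisfies*
$$\mathrm{LOC}\ge c_2\sqrt{\ln\ln(\Lambda+2)}\;\mathrm{OPT}>0.$$

The upper bounds have the following consequence for any learning algorithm.

**Corollary 6.** *Every sequence of localized policies satisfies*
$$\frac1M\sum_{m=0}^{M-1}C(\xi(m))\le\rho\,\mathrm{OPT}+2n\cdot\text{Avg-Nash-Regret}(M),$$
*where $\rho=3.7$ on deterministic networks and $\rho=3c_1\sqrt{\ln\ln(\Lambda+2)}$ in general.*

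### 4.2 Proof Sketch

**Analysis of Deterministic Networks.** Two agents with geometric delays of means $z$ and $z'$ meet on a common edge with probability at most $1/(z+z')$. Hilbert's inequality then shows that Construction 1 multiplies congestion by at most $\pi/c$, while it multiplies time by about $c$. At an equilibrium, no agent gains by slowing down uniformly. This forces $Q\le2W$ up to free-flow terms, which yields the second constant.

**Analysis of Stochastic Networks.** We convert an optimal controller into plans with $K=O(\log\Lambda)$ levels. Making these plans stationary inflates the charge for the highest level by $O(\log K)$, and rescaling the levels balances this loss to $O(\sqrt{\log K})$. Pacing costs only a further constant, because the waiting accumulated within a level obeys an exact exponential law. For the lower bound, we build roads on which at least half of the visitors to each node are newcomers. A localized agent then cannot profit from having waited upstream.

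## 5 Conclusion

In Markov congestion games, localized policies lose a sharp constant on deterministic networks and an unbounded but very slowly growing factor on stochastic ones. It remains to find the exact constants when free-flow costs matter or when values of time are equal. It would also be interesting to know how much private memory restores a constant factor on stochastic networks.

# Appendices

Throughout, $Z,Z',Z_1,Z_2,\dots$ are independent exponential random variables of mean one.

## A Proof of Theorem 1

Apply the following lemma to the optimal schedule with $c=\sqrt\pi$, and use (1) and (2).

**Lemma 1.** *For any schedule with quantities $W^\circ,Q^\circ,F^\circ$ and any $c\ge1$,*
$$W(\xi^c)+B(\xi^c)\le cW^\circ+F^\circ,\qquad Q(\xi^c)\le\frac\pi c\,Q^\circ.$$

*Proof.* Agents that never move pay the same in both policies. Consider any other agent $i$, with scheduled arrival time $T_i$. Its delay $D$ is geometric on $\{0,1,\dots\}$ with mean $z_i=cy_{T_i}$. Since $1+(1-\gamma)y_t=\gamma^{-t}$,
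$$\mathbb E[\gamma^D]=\frac1{1+(1-\gamma)z_i}\le\gamma^{T_i},\qquad
\mathbb E\sum_{t\le D}\gamma^{t-1}=\frac{z_i}{1+(1-\gamma)z_i}\le c\sum_{t\le T_i}\gamma^{t-1}.$$
The second bound shows that waiting costs at most $cW^\circ$ in total. The first shows that each move has no larger expected weight than in the schedule. The moves therefore contribute at most $F^\circ$ to $W+B$.

Now fix an edge $e$. For each agent $i$ that uses it, let $t_i\le T_i$ be the scheduled time of use, and let $f_i$ be the law of the time of use under $\xi^c$. Each $f_i$ is a shifted geometric law with parameter $p_i=1/(1+z_i)$. Summing from the first point of the common support gives, for all $i,i'$ including $i=i'$,
$$\sum_tf_i(t)f_{i'}(t)\le\frac{p_ip_{i'}}{1-(1-p_i)(1-p_{i'})}=\frac1{1+z_i+z_{i'}}\le\frac1{c(y_{t_i}+y_{t_{i'}})}.$$

Let $N_t$ be the scheduled load on $e$. Define $\varphi=\gamma^tN_t$ on the interval $(y_{t-1},y_t]$, which has length $\gamma^{-t}$. Then
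$$\sum_tg_e(t)^2\le\frac1c\sum_{t,t'}\frac{N_tN_{t'}}{y_t+y_{t'}}\le\frac1c\int_0^\infty\!\!\int_0^\infty\frac{\varphi(s)\varphi(s')}{s+s'}\,ds\,ds'\le\frac\pi c\int_0^\infty\varphi^2=\frac\pi c\sum_t\gamma^tN_t^2.$$
The last inequality is Hilbert's, which holds for every square-integrable $\varphi$ (Hardy et al., 1952, Chapter IX). Multiplying by $b_e$ and summing over $e$ completes the proof. ∎

## B Proofs of Theorem 2 and Corollary 6

Unprimed quantities refer to $\xi$. Let $\xi'$ be any localized policy, on any network. If agent $i$ alone switches to $\xi_i'$ and takes $e$ at step $t$, the expected load it meets is at most $1+g_e(t)$. Summing over $i$ and applying Cauchy–Schwarz,
$$C\le\Delta+\sum_iC_i(\xi_i',\xi_{-i})\le\Delta+W'+B'+\langle g',g\rangle\le\Delta+W'+B'+\sqrt{Q'Q}.\tag{3}$$

**Deviating to Delayed Departure.** Take $\xi'=\xi^c$ for the optimal schedule. By Lemma 1 and the inequality $\sqrt{\pi Q^*Q/c}\le cQ^*+\pi Q/(4c^2)$,
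$$C\le\Delta+c\,\mathrm{OPT}+F^*+\frac{\pi}{4c^2}\,Q.\tag{4}$$
With $c=\sqrt\pi$ and $Q\le C$, this gives $C\le\frac43(1+\sqrt\pi)\mathrm{OPT}+\frac43\Delta$. The first claim follows.

**Deviating by Slowing Down.** Fix $\delta>0$. At each step, let $\xi_i'$ act as $\xi_i$ with probability $1/(1+\delta)$ and wait otherwise. Step $t$ of the original trajectory is then executed at the time $\tau_t\ge t$ of the $t$-th success. It is replaced by $1+\delta$ steps on average, none earlier than $t$. Hence $W'\le(1+\delta)W$ and $B'\le B$.

We also have $g_e'(s)=\sum_t\Pr[\tau_t=s]\,g_e(t)$ and $\sum_t\Pr[\tau_t=s]=1/(1+\delta)$. By Cauchy–Schwarz,
$$g_e'(s)^2\le\frac1{1+\delta}\sum_t\Pr[\tau_t=s]\,g_e(t)^2.$$
Since $\tau_t\ge t$, it follows that $Q'\le Q/(1+\delta)$. Thus (1) and (3) give
$$W+Q\le\Delta+F+(1+\delta)W+Q/\sqrt{1+\delta}.$$

Using $(1+\delta)^{-1/2}\le1-\delta/2+\delta^2/2$, we obtain $Q\le2W+2(\Delta+F)/\delta+\delta C$. Adding $2Q$ to both sides and optimizing over $\delta$ yields
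$$Q\le\tfrac23C+\sqrt{(\Delta+F)C}.$$
Substituting this into (4) with $c=\sqrt{\pi/2}$ gives
$$C\le\sqrt{9\pi/8}\;\mathrm{OPT}+\tfrac32(\Delta+F^*)+\tfrac34\sqrt{(\Delta+F)C}.$$
Under the hypotheses of the second claim, the first claim gives $C\le5.1\,\mathrm{OPT}$. The last two terms are then at most $6\sqrt\epsilon\,\mathrm{OPT}$. This proves Theorem 2.

**Proof of Corollary 6.** Take an optimal localized policy as $\xi'$ in (3). Then $C\le\Delta+\mathrm{LOC}+(\mathrm{LOC}+C)/2$, so $C\le3\,\mathrm{LOC}+2\Delta$. The average of $\Delta(\xi(m))$ is at most $n\cdot\text{Avg-Nash-Regret}(M)$. Theorem 4 now gives the general bound, and Theorem 2 gives the deterministic one. ∎

## C Proof of Theorem 3

All agents must cross one edge with coefficient $1$. For an integer $R\to\infty$, let $\gamma=1-R^{-2}$ and $S=R^2\ln R$. For each $k=1,\dots,R$, there are $\lceil Rk^{-1/2}\rceil$ agents of type $k$, with value of time $Rk^{-3/2}$.

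Every policy has $F\le\sum_i(w_i+1)=O(R^2)=o(S)$. The schedule in which type $k$ crosses at step $k$ has $W^\circ,Q^\circ\le(1+o(1))S$. Hence $\mathrm{OPT}\le(2+o(1))S$.

Lemma 2 below, with $\lambda=1$, gives $\mathrm{LOC}\ge(2\sqrt\pi-o(1))S$. Together with Theorem 1, this shows that $\mathrm{OPT}=(2+o(1))S$ and $\mathrm{LOC}/\mathrm{OPT}\to\sqrt\pi$.

Next let $\xi$ minimize the continuous function
$$\Phi=W+\tfrac12\sum_t\gamma^{t-1}\,\mathbb E\big[N(e,t)(N(e,t)+1)\big]$$
over localized policies. Since trajectories are independent, $\Phi-C_i$ does not depend on $\xi_i$. Thus $\xi$ is a Nash equilibrium.

Every localized policy satisfies $W+Q/2\le\Phi\le W+B+Q/2$. Comparing $\xi$ with the policy of Lemma 1 for the schedule above and $c=\sqrt{\pi/2}$ gives
$$W(\xi)+Q(\xi)/2\le(\sqrt{2\pi}+o(1))S.$$
Subtract this from Lemma 2 for a fixed $\lambda>1/2$, let $R\to\infty$, and then let $\lambda\downarrow1/2$. This gives $Q(\xi)\ge(\sqrt{2\pi}-o(1))S$. Lemma 2 with $\lambda=1/2$ now yields
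$$C(\xi)\ge(W+Q/2)+Q/2\ge\big(\tfrac32\sqrt{2\pi}-o(1)\big)S=\big(\sqrt{9\pi/8}-o(1)\big)\mathrm{OPT}.$$
Theorem 2 supplies the matching upper bound. ∎

**Lemma 2.** *For fixed $\lambda>0$, uniformly over localized policies, $W+\lambda Q\ge(2\sqrt{\pi\lambda}-o(1))S$.*

*Proof.* Fix a large integer $A$. Let $a=(\pi/\lambda)^{1/4}$ and $p(t)=aRt^{-1/2}\mathbf 1\{t\le AR\}$. Since $g^2\ge2pg-p^2$,
$$\gamma^{-AR}(W+\lambda Q)\ge\sum_i\mathbb E\big[w_i\min\{T_i,AR\}+2\lambda p(T_i)\big]-\lambda\sum_tp(t)^2.\tag{5}$$
Here $\gamma^{-AR}\to1$, and the subtracted term is $(\sqrt{\pi\lambda}+o(1))S$.

Consider an agent of type $k\in[A,R]$. Its arrival time is geometric, so for some $x\in[0,\infty]$ it can be coupled to satisfy $kxZ\le T_i\le1+kxZ$. We also have $p(T_i)\ge aR\big(T_i^{-1/2}-(Ak)^{-1/2}\big)$. Its term in (5) is therefore at least $Rk^{-1/2}\phi_A(x)$, where
$$\phi_A(x)=\mathbb E\Big[\min\{xZ,A\}+2\lambda a\big((A^{-1}+xZ)^{-1/2}-A^{-1/2}\big)\Big].$$
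The other agents contribute nonnegative terms. Summing over types shows that the sum in (5) is at least $(\min\phi_A-o(1))S$.

Each $\phi_A$ is continuous on the compact space $[0,\infty]$. Since $\mathbb E[Z^{-1/2}]=\sqrt\pi$, these functions increase to $x+2\lambda a\sqrt{\pi/x}$ as $A\to\infty$. By compactness, their minima converge to the minimum of the limit, which is $3(\lambda a\sqrt\pi)^{2/3}=3\sqrt{\pi\lambda}$. Letting $R\to\infty$ and then $A\to\infty$ proves the lemma. ∎

## D Proof of Theorem 4

Set $K=\max\{2,\lceil\log_2\Lambda\rceil\}$ and $L=\ln(K+1)>1$. Given plans $\sigma_1,\dots,\sigma_n$, let $X_{e,j}=\sum_ix_{e,j}(\sigma_i)$ and
$$\mathcal U=\sum_iw_iu(\sigma_i)+\sum_{e,j}b_eX_{e,j},\qquad\mathcal M=\sum_iw_im(\sigma_i),\qquad\mathcal Q=\sum_{e,j}b_e2^{-j}X_{e,j}^2.$$

A *mixture* is a plan that draws one of the finitely many stationary plans at the outset. Choose independent mixtures that minimize $\Psi=\mathcal U+\mathcal M+\mathcal Q$. The derivative of $\Psi$ in the weight that agent $i$ places on $\sigma$ is $R_i(\sigma)+w_im(\sigma)$. Here $R_i(\sigma)$ is the expected cost of $\sigma$ when quitting costs $w_iH$ and a level-$j$ move along $e$ costs $w_i+b_e+2b_e2^{-j}X_{e,j}$.

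By first-order optimality, each mixture is supported on stationary plans that minimize this derivative. Apply Lemma 4 to each agent, with the plans of Lemma 3 as the comparison, and sum:
$$\mathcal U+\mathcal M+2\mathcal Q\le3\,\mathcal U^\circ+6L\mathcal M^\circ+6\sum_{e,j}b_e2^{-j}X_{e,j}X^\circ_{e,j}\le3\,\mathcal U^\circ+6L\mathcal M^\circ+9\mathcal Q^\circ+\mathcal Q.$$
By Lemma 3, $\Psi\le78\sqrt L\,\mathrm{OPT}$. By Lemma 6, $\mathrm{LOC}\le52\Psi$. Since $L=O(\ln\ln(\Lambda+2))$, the theorem follows. ∎

### D.1 Supporting Lemmas

**Lemma 3.** *There are plans with $\mathcal U^\circ\le6\,\mathrm{OPT}$, $\mathcal M^\circ\le4\,\mathrm{OPT}/\sqrt L$, and $\mathcal Q^\circ\le4\sqrt L\,\mathrm{OPT}$.*

*Proof.* In this proof, $W,B,Q,g,T_i$ refer to an optimal centralized policy. Let $t_0=\lceil H/2\rceil\le H$, so that $\gamma^{t-1}\ge1/2$ for $t\le t_0$.

Each agent follows the optimal policy while privately simulating the other agents. It skips its waiting steps, and it quits if it has not arrived by simulated step $t_0$. A move at simulated step $t$ receives the least level $j$ with $t\le2^j\sqrt L$, or level $K$ if there is none.

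Agent $i$ makes at most $\min\{T_i,t_0\}$ moves, and $H\le2t_0$. Any level $j\ge1$ used at step $t$ satisfies $2^j\le2t/\sqrt L$. Therefore
$$u(\sigma_i)\le3\,\mathbb E\min\{T_i,t_0\},\qquad m(\sigma_i)\le\frac2{\sqrt L}\,\mathbb E\min\{T_i,t_0\}.$$
We also have $\sum_iw_i\mathbb E\min\{T_i,t_0\}\le2W$ and $\sum_{e,j}b_eX^\circ_{e,j}\le2B$. The first two bounds follow from (1).

If level $j$ covers at most $2^j\sqrt L$ steps, Cauchy–Schwarz gives
$$2^{-j}(X^\circ_{e,j})^2\le\sqrt L\sum_{t\le t_0\text{ of level }j}g_e(t)^2.$$
The only possible exception is $j=K$ with $2^K<t_0$. In that case $\Lambda<H$, so the network is acyclic and $X^\circ_{e,K}\le n\le2^K$. Then $2^{-K}(X^\circ_{e,K})^2\le X^\circ_{e,K}$. Altogether, $\mathcal Q^\circ\le2\sqrt L\,Q+2B\le4\sqrt L\,\mathrm{OPT}$. ∎

The next proof uses two standard facts. They concern finite stochastic shortest path problems in which termination is always available and every other action has positive cost (Bertsekas and Tsitsiklis, 1991).

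1. The value solves Bellman's equation, and any stationary rule attaining the minimum is optimal among all rules.
2. Suppose that, at each node, a finite function $G\ge0$ is at least a stationary rule's immediate cost plus the expected next value of $G$, taken as zero after termination. Then the rule costs at most $G$, and it ends after a finite expected number of moves.

**Lemma 4.** *Fix $w>0$, positive move costs $c(e,j)$, and a finite quitting cost $q\ge0$. Let $R(\sigma)$ be the expected cost of a plan. For every plan $\sigma^\circ$, there is a stationary plan $\sigma$ with*
$$R(\sigma)+w\,m(\sigma)\le3\big(R(\sigma^\circ)+2Lw\,m(\sigma^\circ)\big).$$

*Proof.* Rescale so that $w=1$. Let $h$ be the start and $d$ the destination.

Consider an auxiliary problem in which moves of level $j\ge1$ require permit $j$. Permits are bought in order, and permit $j$ costs $L2^j$. Let $V_j(v)$ be the optimal cost from $v$ with permits $1,\dots,j$ in hand. Following $\sigma^\circ$ and buying permits as needed shows that
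$$V_0(h)\le R(\sigma^\circ)+2L\,m(\sigma^\circ).$$
We have $V_j(d)=0$, and for $v\ne d$,
$$V_j(v)=\min\Big\{q,\ \min_{e\text{ out of }v,\ j'\le j}\Big[c(e,j')+\sum_{v'}\mathcal P(v'\mid e)V_j(v')\Big],\ L2^{j+1}+V_{j+1}(v)\Big\},\tag{6}$$
where the last option is absent for $j=K$.

A *$j$-rule* assigns one of the options in (6) to each node other than $d$. We call the last option an *upgrade*, and treat it as ending the process at cost $L2^{j+1}+V_{j+1}(v)$. Extend $R$ and $m$ to $j$-rules accordingly. Let $\tau_j$ be a $j$-rule attaining the minima in (6).

We construct $j$-rules $\sigma_j$, with finite cost from every node, such that
$$R(\sigma_j)+m(\sigma_j)\le(1+1/K)^j\,V_0(h).\tag{7}$$
The rule $\sigma_K$ is then the required plan. We start from $\sigma_0=\tau_0$.

Given $\sigma_{j-1}$, put $\ell=2^j$. For $\theta\in[0,L\ell]$, consider the following stopping problem. The agent follows $\sigma_{j-1}$. Before acting at any $v\neq d$, it may stop and pay $\theta+V_j(v)$. It must do so where $\sigma_{j-1}$ would upgrade.

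Let $G_\theta$ be the value of this problem, and let $f(\theta)=G_\theta(h)$. It is optimal to stop on
$$E_\theta=\{v\ne d:G_\theta(v)=\theta+V_j(v)\}.$$
The function $f$ is a minimum of finitely many affine functions, one for each stopping set. So, except at finitely many $\theta$, the derivative $f'(\theta)$ is the probability that $\sigma_{j-1}$ reaches $E_\theta$. Stopping only when forced shows that $f(L\ell)\le R(\sigma_{j-1})$.

Let $\sigma_j$ equal $\tau_j$ on $E_\theta$ and $\sigma_{j-1}$ elsewhere. We check the hypothesis of fact 2 for $G_\theta$.

- Off $E_\theta$, it holds with equality, by Bellman's equation for the stopping problem.
- On $E_\theta$, it follows from (6), because $G_\theta=\theta+V_j$ there and $G_\theta\le\theta+V_j$ everywhere.

Hence $R(\sigma_j)\le f(\theta)$. The two rules agree until $E_\theta$ is reached, so $m(\sigma_j)\le m(\sigma_{j-1})+\ell f'(\theta)$.

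It remains to choose $\theta$. The weight $\ell^{-1}\exp(\theta/\ell)$ has total mass $K$ on $[0,L\ell]$, and
$$\int_0^{L\ell}\big(f+\ell f'\big)\,\ell^{-1}\exp(\theta/\ell)\,d\theta=(K+1)f(L\ell)-f(0)\le(K+1)R(\sigma_{j-1}).$$
Thus some point of differentiability satisfies $f(\theta)+\ell f'(\theta)\le(1+1/K)R(\sigma_{j-1})$. This proves (7). ∎

**Lemma 5.** *In Construction 2, let $v_1,v_2,\dots$ be the nodes from which the successive moves are made. Fix $j$, and let*
$$Y_k=\sum_{l\le k:\ v_l\in A_j}r(v_l)Z_l,$$
*where the $Z_l$ are independent of the route. For every $v\in A_j$ and every measurable $\varphi\ge0$,*
$$\mathbb E\sum_k\mathbf 1\{v_k=v\}\,\varphi(Y_k)=\nu(v)\,\mathbb E[\varphi(Z)].$$

*Proof.* Let $P$ be the substochastic transition matrix of the route observed only on $A_j$. Then $\nu=\eta+\nu P$ on $A_j$, and the powers of $P$ tend to zero.

For $\lambda\ge0$, let $\psi(v)=\mathbb E\sum_k\mathbf 1\{v_k=v\}\exp(-\lambda Y_k)$. A visit to $v$ is either the first visit to $A_j$ or follows an earlier one, and it adds a fresh term $r(v)Z_k$. Therefore
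$$(1+\lambda r(v))\,\psi(v)=\eta(v)+(\psi P)(v).$$
The vector $\nu/(1+\lambda)$ solves this system, since both sides become $(\nu+\lambda\eta)/(1+\lambda)$. The difference $D$ of two solutions satisfies $|D|\le|D|P$ entrywise, so it vanishes by iteration. Hence $\psi=\nu/(1+\lambda)$, and uniqueness of Laplace transforms gives the claim. ∎

**Lemma 6.** *For any independent mixtures, $\mathrm{LOC}\le3(\mathcal U+\mathcal M)+52\,\mathcal Q$.*

*Proof.* Independently for each agent, draw a stationary plan from its mixture, draw $\beta$ uniformly from $[1,2]$, and apply Construction 2. Every outcome is a localized policy, so it suffices to bound the average cost. We use
$$C=W+B+\sum_{e,t}\gamma^{t-1}b_e\,\mathbb E\big[N(e,t)(N(e,t)-1)\big].$$

*Time cost.* For a given plan $\sigma$, the expected total wait before its moves is
$$\tfrac32\sum_j2^j\sum_{v\in A_j}\nu(v)r(v)=\tfrac32\sum_j2^j\Pr[\text{the route visits }A_j]\le\tfrac32u(\sigma)+3m(\sigma).$$
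Waiting forever costs at most $w_iH$, which $w_iu(\sigma)$ already accounts for. Hence the average of $W+B$ is at most $3(\mathcal U+\mathcal M)$.

*Time of one move.* A geometric variable of mean $z$ is Poisson with random mean $zZ$. Represent the wait before the $l$-th move in this way, using $Z_l$. Condition on the plan, the route, and the $Z_l$, but not on $\beta$.

If the $k$-th move has level $j$, its time is $k$ plus a Poisson variable of mean $\beta\Theta$, where $\Theta\ge2^jY_k$ is now fixed. For every integer $p\ge0$,
$$\int_1^2\exp(-\beta\Theta)\frac{(\beta\Theta)^p}{p!}\,d\beta\le\frac1\Theta.$$
So the move occurs at any given step with conditional probability at most $1/(2^jY_k)$.

*Collisions.* Moves of two different agents coincide with conditional probability at most the smaller of their two bounds. Apply Lemma 5 to each agent and average over the plans. The expected number of simultaneous uses of $e$, by agent $i$ at level $j$ and agent $i'\ne i$ at level $j'$, is at most
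$$x_{e,j}(\sigma_i)\,x_{e,j'}(\sigma_{i'})\;\mathbb E\frac1{\max\{2^jZ,\,2^{j'}Z'\}}.$$

For $j\ge j'$, the maximum is at least $(2^jZ)^{3/4}(2^{j'}Z')^{1/4}$. Also $\mathbb E[Z^{-3/4}]\,\mathbb E[Z^{-1/4}]=\Gamma(1/4)\Gamma(3/4)=\pi\sqrt2$. By symmetry, the last expectation is at most
$$\pi\sqrt2\cdot2^{-(j+j')/2}\,2^{-|j-j'|/4}.$$
Summing over agents and levels, and using $2ab\le a^2+b^2$,
$$\sum_t\mathbb E\big[N(e,t)(N(e,t)-1)\big]\le\pi\sqrt2\sum_{s\in\mathbb Z}2^{-|s|/4}\sum_j2^{-j}X_{e,j}^2\le52\sum_j2^{-j}X_{e,j}^2.$$
Multiplying by $b_e$ and summing over $e$ completes the proof. ∎

## E Proof of Theorem 5

Let $k\ge4$ be a perfect square, let $J=2^k$, and suppose that $\min\{n,H\}\ge k^{3J}$. We construct a game with $\mathrm{LOC}/\mathrm{OPT}\ge\sqrt k/352$. For large $\Lambda$, the largest admissible $k$ is $\Theta(\ln\ln\Lambda)$. For bounded $\Lambda$, the theorem follows from $\mathrm{LOC}\ge\mathrm{OPT}$.

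**The Network.** All agents have $w_i=1$ and share a start and a destination. Define
$$q_s=\frac{2^{-s}}{1-2^{-k}}\quad(1\le s\le k),\qquad\mu=\sum_ssq_s\in[1,2],\qquad\kappa=1-\frac{kq_k}\mu,\qquad r_j=q_k\Big(\frac\kappa k\Big)^{j-1}.$$
Then $\kappa\ge1/2$, and
$$\sum_{s'\ge s}q_{s'}\le2q_s,\qquad\sum_{j\ge1}r_jk^j=\mu\le2,\qquad k\kappa^J\le k\exp(-k/2)\le1.\tag{8}$$

Stage $j\in\{1,\dots,J\}$ has nodes $(j,1),\dots,(j,k)$, and $(j,0)$ denotes the destination. An agent that *enters* stage $j$ lands at $(j,s)$ with probability $q_s$. The start has a single edge, which enters stage $1$. Two edges leave $(j,s)$:

- a *road* to $(j,s-1)$, with coefficient $b_j=4k^{2j}/(nr_j)$;
- an *exit*, which enters stage $j+1$ with probability $s/(k\mu)$ and otherwise reaches the destination.

Stage $J+1$ is a path of length $k^{J+1}$ to the destination. All edges other than roads have coefficient zero. The network is acyclic.

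**Upper Bound on $\mathrm{OPT}$.** Let the agents act independently as follows. An agent that enters stage $j\le J$ at $s<k$ exits at once. An agent that enters at $s=k$ waits a uniform number of steps in $\{0,\dots,D_j-1\}$, where $D_j=k^{j+1/2}$, and then takes all $k$ roads.

An agent reaches stage $j$ with probability $(\kappa/k)^{j-1}$ and uses its roads with probability $r_j$. By (8), its expected time is at most $3$ for the first move and the exits, at most $1$ for the final path, and at most $\sum_jr_j(D_j+k)\le4\sqrt k$ for waits and roads. Thus $W\le6n\sqrt k$.

On each road of stage $j$, we have $\sum_tg_e(t)=nr_j$ and $g_e(t)\le nr_j/D_j$. Moreover,
$$D_j/r_j\le k^{J+1}\,2^k(2k)^{J-1}\le k^{3J}\le n.$$
Hence the road contributes at most
$$b_j\sum_t\big(g_e(t)^2+g_e(t)\big)\le\frac{2b_jn^2r_j^2}{D_j}=\frac{8n\,r_jk^j}{\sqrt k}$$
to $Q+B$. Summing over the $k$ roads of each stage and using (2) and (8), we get $\mathrm{OPT}\le22n\sqrt k$.

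**Lower Bound on $\mathrm{LOC}$.** Fix one agent's localized policy. Generate its route using the edge probabilities conditioned on moving, and then insert the waiting times. At a node where it never moves, choose the edge arbitrarily and make the wait infinite.

Let $P_j$ be the probability that the route enters stage $j$, so that $P_1=1$. Let $\alpha_{j,s}$ be the probability of choosing the road at $(j,s)$. Then $a_j=P_j\sum_sq_s\alpha_{j,s}$ is the probability that the route enters stage $j$ and its first edge there is a road.

By (8), the route visits $(j,s)$ with probability at most $2P_jq_s$. It therefore contains at most $2a_j$ roads of stage $j$ in expectation. Each road lowers the exit position by one, so
$$P_{j+1}\ge\frac{\mu P_j-2a_j}{k\mu}\ge\frac{P_j-2a_j}k.$$
Multiplying by $k^{j+1}$ and telescoping gives
$$k\le k^{J+1}P_{J+1}+2\sum_{j\le J}k^ja_j.\tag{9}$$

Charge a fictitious toll of $k^j$ for each road of stage $j$ taken at a step $t\le k^j$. Suppose that the route's first edge in stage $j$ is a road. Then the agent either pays this toll or is still travelling throughout the window $(k^{j-1},k^j]$. If the route enters stage $J+1$, the agent is still travelling throughout $(k^J,k^{J+1}]$. These windows are disjoint, and the $j$-th has length at least $k^j/2$. By (9),
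$$\mathbb E\big[\min\{T_i,k^{J+1}\}+\text{tolls of agent }i\big]\ge\tfrac12\Big(k^{J+1}P_{J+1}+\sum_{j\le J}k^ja_j\Big)\ge\frac k4.$$

Finally, on each road of stage $j$ and at each step $t\le k^j$,
$$b_jg_e(t)^2\ge k^jg_e(t)-\frac{k^{2j}}{4b_j}=k^jg_e(t)-\frac{nr_j}{16}.$$
The terms $k^jg_e(t)$ sum to the total expected toll. By (8), the subtracted terms sum to at most $nk/8$.

Since $H\ge2k^{J+1}$, every step up to $k^{J+1}$ has weight at least $1/2$. Thus (1) gives $2C(\xi)\ge nk/4-nk/8$ for every localized policy $\xi$. Hence $\mathrm{LOC}\ge nk/16$, and $\mathrm{LOC}/\mathrm{OPT}\ge\sqrt k/352$. ∎
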